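\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\vx}{{\bf x}}
\newcommand{\va}{{\bf a}}
\newcommand{\ve}{{\bf e}}
\newcommand{\mA}{{\bf A}}
\newcommand{\mH}{{\bf H}}
\newcommand{\T}{^{\rm T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ee}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\title{The Exact Convergence Exponent of Randomized Kaczmarz Phase Retrieval with Data Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The randomized Kaczmarz method for real phase retrieval is known to converge linearly near the signal when it recycles $m=\alpha n$ Gaussian measurements and $\alpha$ is large, but its rate has only been bounded.
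We determine the rate for every $\alpha>1$.
In high dimension the squared error after $k$ iterations decays like $\exp(-\kappa(\alpha)k/n)$, where $\kappa$ is the smaller of two exponents.
The first is that of the Kaczmarz method with known signs.
The second is created by data reuse: a step taken with a wrong sign pushes the next use of the same measurement towards the same mistake.
We identify the lifetime of such a mistake with that of an explicit dimension-free Markov process.
For $\alpha\ge2$ the first exponent is the smaller, so the missing signs cost nothing and $\kappa$ has a closed form.
Near $\alpha=1$ the second takes over, and $\kappa(\alpha)=\exp\left(-(0.328\ldots+o(1))/(\alpha-1)^2\right)$, against $(\alpha-1)^2/2$ with known signs.
The convergence bound holds for all starting points in a ball of fixed radius, including those that depend on the data.
The matching lower bound holds for starting points that do not.
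\end{abstract}

\section{Introduction}

In real phase retrieval one observes the magnitudes
\begin{equation}\label{model}
y_i=|\langle\va_i,\vx^*\rangle|,\qquad i=1,\ldots,m,
\end{equation}
and seeks $\vx^*\in\mathbb R^n$ up to sign.
The error of an estimate $\vx$ is ${\rm dist}(\vx,\vx^*)=\min_\pm\|\vx\pm\vx^*\|$.
We use the standard model, with independent sensing vectors $\va_i\sim\mathcal N(0,{\bf I})$.
A generic family of $2n-1$ vectors determines all signals \cite{bce}, while one fixed signal is almost surely determined as soon as $m>n$.

Problems of this type come from detectors that record only intensities \cite{survey}.
They can be solved by semidefinite programming \cite{phaselift} or by gradient descent from a good initial point \cite{wf}.
A cheaper iteration, which touches one equation at a time, is Wei's adaptation \cite{wei} of the randomized Kaczmarz method \cite{sv}.
It is the subject of this paper.

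\subsection{Motivation}

With a fresh measurement at every step, the squared error near $\vx^*$ shrinks by a factor close to $1-1/n$ per iteration.
Li, Jiao and Gu \cite{ljg} observed that with a finite pool of $m=\alpha n$ measurements the decay is still exponential, but visibly slower, even at $\alpha=12$.
They also raised the possibility that a measurement loses its usefulness through repetition.
This leaves two questions.
What is the exponent as a function of $\alpha$?
And does reuse only degrade the conditioning of an underlying linear system, or does it interact with the missing signs?

It is tempting to linearize, since close to $\vx^*$ almost all signs are guessed correctly.
However, after a step with a wrong sign the iterate satisfies the wrong equation exactly.
If that measurement returns before the others have repaired the damage, the mistake is made again.
A few long-lived mistakes may therefore carry most of the error.
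We show that for small $\alpha$ they do set the rate.

\subsection{Related Works}

\subsubsection{Linear convergence of an iterative phase retrieval algorithm with data reuse \cite{ljg}}

This work averages over the random index with the data held fixed, a viewpoint that we adopt.
For large $n$ and small error, it places the relative one-step decrease of the mean squared error, multiplied by $n$, between
\begin{equation}\label{old}
(1-\alpha^{-1/2})^2-3/\alpha\qquad\text{and}\qquad(1+\alpha^{-1/2})^2 .
\end{equation}
The left expression is positive only for $\alpha>(1+\sqrt3)^2\approx7.46$.

\subsubsection{Other guarantees for the Kaczmarz method \cite{tv,jg,rwf,hw,lgl,tvonline}}

Local linear convergence for $m\ge Cn$, with a large constant $C$, is proved in \cite{tv,jg}; see also \cite{rwf}, and \cite{hw} for complex signals.
These results do not identify the rate.
For fresh measurements, the exact dynamics are found in \cite{lgl} and global convergence is proved in \cite{tvonline}.

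\subsubsection{SGD in the large \cite{paquette}}

Paquette, Lee, Pedregosa and Paquette describe stochastic gradient descent on random least squares problems by a Volterra equation and compute its decay rate.
The exponent $\gamma$ below is that rate at the Kaczmarz step size.
Neither $\gamma$ nor its change of form at a critical parameter is new.

\subsubsection{Mean-field theories of learning with recycled examples \cite{hc,fw}}

Heimel and Coolen \cite{hc} derived, by physics methods, an effective equation for a single example that is revisited at Poisson times.
Fan and Wang \cite{fw} proved such a limit on bounded time intervals for twice differentiable update rules, and left its long-time analysis open.
Our equation \eqref{row} is of the same kind.
Because the update here is discontinuous and we need all times, we derive it directly at finite $n$.

\subsection{Main Contribution}

We prove that the optimal dimension-free exponent of local convergence is
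$$
\kappa(\alpha)=\min\{\gamma(\alpha),\rho(\alpha)\}\qquad\text{for every }\alpha>1,
$$
where $\rho$ is the exponential rate at which a single wrong sign dies out.
We also prove that $\kappa=\gamma$ for $\alpha\ge2$, and find the sharp logarithmic asymptotics of $\kappa$ as $\alpha\downarrow1$.
At $\alpha=12$, for example, \eqref{old} gives the interval $[0.256,1.661]$, and the exponent is $0.898$.
As $\alpha\downarrow1$, linearization overestimates the exponent by a factor exponential in $(\alpha-1)^{-2}$.

\subsection{Organization}

Section 2 defines the algorithm and the two exponents.
Section 3 states the results and proves the main theorem.
Section 4 concludes, and Section 5 contains the remaining proofs.

\section{Preliminary}

Throughout, $\vx^*$ is deterministic, $m/n\to\alpha>1$, and $\nu:=1/\alpha$.
By scaling we take $\|\vx^*\|=1$.
The matrix $\mA$ has rows $\va_i\T$.

\subsection{The Randomized Kaczmarz Method}

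At each iteration an index $i$ is drawn uniformly from $\{1,\ldots,m\}$, independently of everything else, and
\begin{equation}\label{iteration}
\vx_{k+1}=\vx_k+\frac{y_i\,{\rm sgn}(\va_i\T\vx_k)-\va_i\T\vx_k}{\|\va_i\|^2}\,\va_i ,
\end{equation}
with ${\rm sgn}(0)=1$. We write $\ve_k=\vx_k-\vx^*$.

\subsection{The Linear Exponent}

Let $\lambda_\pm=(1\pm\sqrt\nu)^2$, and let $\mu$ be the Marchenko--Pastur law, with density $\sqrt{(\lambda_+-x)(x-\lambda_-)}/(2\pi\nu x)$ on $[\lambda_-,\lambda_+]$.
It is characterized by the equation
\begin{equation}\label{MP}
\frac1{S}=-z+\frac1{1+\nu S},\qquad S(z):=\int\frac{\dd\mu(x)}{x-z}.
\end{equation}
In particular $\int x^{-1}\dd\mu=(1-\nu)^{-1}$ and $\int x^{-2}\dd\mu=(1-\nu)^{-3}$.
Define
$$
J(\theta):=\int\frac{x^2}{2x-\theta}\dd\mu(x),\qquad
\gamma(\alpha):=\sup\{\theta<2\lambda_-:J(\theta)\le1\}.
$$
A short computation (Appendix \ref{app-thm2}) gives
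\begin{equation}\label{gamma}
\gamma(\alpha)=
\begin{cases}
2(1-\sqrt\nu)^2, & 1<\alpha\le(7+3\sqrt5)/2,\\[2pt]
\frac12\left(1+\nu+\sqrt{1-6\nu+\nu^2}\right), & \alpha>(7+3\sqrt5)/2 .
\end{cases}
\end{equation}

\subsection{The Persistence Exponent}

For a bounded sequence $u=(u_0,u_1,\ldots)$ put
$$
(Gu)_0=u_1-u_0,\qquad (Gu)_l=u_{l+1}-(1+\nu)u_l+\nu u_{l-1}\quad(l\ge1).
$$
Let $\delta_0=(1,0,0,\ldots)$, $u^*=(\nu^l)_{l\ge0}$ and $\bar u=(\nu^{l/2})_{l\ge0}$.

\begin{defi}[Rounding process]
Take a Poisson process of rate $\nu$, whose points are called \emph{visits}, and a threshold $h\in(0,1)$.
The \emph{$h$-process} follows $\dot u=Gu$ between visits.
At a visit, $u_0$ is replaced by $1$ if $u_0>h$ (an \emph{up-visit}) and by $0$ otherwise.
Let $\zeta$ be the time of the last up-visit of the $\frac12$-process started from $u^*$, with $\zeta=0$ if there is none. Set
\begin{equation}\label{rho}
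\rho(\alpha):=-\lim_{t\to\infty}\frac1t\ln\PP(\zeta>t).
\end{equation}
\end{defi}

The coordinate $u_0$ will be the position of the iterate between the correct hyperplane ($0$) and the wrong hyperplane ($1$) of one measurement.
The other coordinates store the reaction of the remaining measurements.
We record three properties.

First, $G$ generates a birth--death chain, so $\ee^{tG}$ preserves the coordinatewise order and contracts the supremum norm.
Rounding also preserves the order.
For given visits, the $h$-process is thus increasing in its initial state and decreasing in $h$.

Second,
\begin{equation}\label{R}
R(t):=(\ee^{tG}\delta_0)_0=\int\ee^{-xt}\dd\mu(x).
\end{equation}
Indeed, conjugation by ${\rm diag}(\bar u)$ turns $-G$ into the symmetric tridiagonal matrix with diagonal $(1,1+\nu,1+\nu,\ldots)$ and off-diagonal entries $-\sqrt\nu$.
By Schur complements, the corner entry $S$ of its resolvent satisfies $1/S=1-z-\nu S_1$, where $1/S_1=1+\nu-z-\nu S_1$.
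Eliminating $S_1$ gives \eqref{MP}.
Such spectral representations go back to Karlin and McGregor \cite{km}, and a related positivity property of completely monotone kernels is due to Alfonsi \cite{alfonsi}.

Third, $G\bar u\le-\lambda_-\bar u$ and $Gu^*=-(1-\nu)\delta_0$. Hence
\begin{equation}\label{super}
\ee^{tG}\bar u\le\ee^{-\lambda_-t}\bar u,\qquad
\ee^{tG}u^*\le u^*,\qquad
\psi(t):=(\ee^{tG}u^*)_0=(1-\nu)\int_t^\infty R(s)\dd s .
\end{equation}
So the set $\{0\le u\le u^*\}$ is invariant.
Define $t_h$ by $\psi(t_h)=h$, and let $t_*=t_{1/2}$.
For an $h$-process in this set,
\begin{equation}\label{death}
\text{after an interval of length $t_h$ without an up-visit, $u_0\le h$ forever.}
\end{equation}

\begin{lem}\label{lem-rho}
The limit \eqref{rho} exists and $0<\rho<\infty$. Moreover:
\begin{itemize}
\item[(i)] If $0<\theta<\rho$, there are $h<\frac12$ and $C$ such that the $h$-process started from $u^*$ satisfies $\PP(u_0(t)>h)\le C\ee^{-\theta t}$ for all $t$.
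\item[(ii)] If $\theta>\rho$, there are $h>\frac12$ and $T>0$ such that the $h$-process started from $\frac34\delta_0$ satisfies $\PP(u_0(T)\ge\frac34)\ge\ee^{-\theta T}$.
\end{itemize}
\end{lem}
\begin{proof}See Appendix \ref{app-rho}.\end{proof}

\section{Exact Analysis of the Randomized Kaczmarz Method with Data Reuse}

\begin{thm}\label{thm1}
Let $\alpha>1$ and $\kappa=\min\{\gamma(\alpha),\rho(\alpha)\}>0$.
\begin{itemize}
\item[(a)] For each $0<\theta<\kappa$ there are $C,\delta>0$, depending only on $\alpha$ and $\theta$, such that the following holds with probability tending to one over $\mA$.
For all $\vx_0$ with $\|\ve_0\|^2\le\delta$,
\begin{equation}\label{upper}
\E\Big[\sup_{k\le k_\delta}\ee^{\theta k/n}\|\ve_k\|^2\ \Big|\ \mA\Big]\le C\|\ve_0\|^2,
\qquad k_\delta:=\inf\{k:\|\ve_k\|^2>\delta\}.
\end{equation}
In particular, if $C\|\ve_0\|^2\le\beta\delta$, then with conditional probability at least $1-\beta$ we have $\|\ve_k\|^2\le C\beta^{-1}\ee^{-\theta k/n}\|\ve_0\|^2$ for all $k$.
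\item[(b)] For each $\theta>\kappa$, each $\beta>0$ and each sufficiently small $d_0>0$ there is $c>0$ with the following property.
If $\vx_0$ is deterministic, $\|\ve_0\|^2=d_0$ and $|\langle\ve_0,\vx^*\rangle|\le\|\ve_0\|/2$, then for every $t\ge0$,
\begin{equation}\label{lower}
\liminf_{n\to\infty}\PP\left({\rm dist}^2(\vx_{\lfloor tn\rfloor},\vx^*)\ge c\,\ee^{-\theta t}\right)\ge1-\beta .
\end{equation}
\end{itemize}
\end{thm}

\begin{thm}\label{thm2}
For $\alpha\ge2$ we have $\kappa(\alpha)=\gamma(\alpha)$, given by \eqref{gamma}.
For $\alpha$ close enough to $1$ we have $\kappa(\alpha)=\rho(\alpha)<\gamma(\alpha)$, and
$$
\lim_{\alpha\downarrow1}\,(\alpha-1)^2\ln\frac1{\kappa(\alpha)}=s_*=0.328\ldots,
$$
where $s_*$ is the solution of $\Psi(s)=\frac12$ for
$$
\Psi(s):=\frac1\pi\int_{1/4}^\infty\ee^{-sx}\frac{\sqrt{x-1/4}}{x^2}\dd x
=\left(1+\frac s2\right){\rm erfc}\left(\frac{\sqrt s}2\right)-\sqrt{\frac s\pi}\,\ee^{-s/4}.
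$$
\end{thm}

Theorem \ref{thm2} is proved in Appendix \ref{app-thm2}.

\begin{rem}
In (a) the point $\vx_0$ may be any function of the data, for instance a sufficiently accurate spectral estimate.
Part (b) shows that the slow rate needs no adversarial start: a perturbation of $\vx^*$ in a random direction satisfies its angle condition with probability tending to one.
\end{rem}

\begin{rem}
The exponent $\kappa$ is optimal among bounds whose constants and radius do not depend on $n$.
For fixed $n$, a convergent run eventually has all signs right and becomes the linear method.
By (b), when $\rho<\gamma$ this does not help at any accuracy that stays fixed as $n$ grows.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm1}]
There are four steps.
The first shows that each measurement follows a rounding process driven by an input from the others.
The second shows that this input is rarely large enough to change a sign.
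The third and fourth prove (a) and (b).
The letters $C,c$ denote positive constants, which may depend on $\alpha$ and on the exponents and thresholds chosen, but not on $n$ or on time.

\medskip
{\bf Step 1)}
Give each measurement an independent Poisson clock $N_i$ of rate $\nu$, and apply \eqref{iteration} with index $i$ at each visit of $N_i$.
The successive states are the iterates $\vx_k$, and they are independent of the times $T_k$ at which they occur.
Also $\E T_k=k/(\nu m)$, and $\nu m/n\to1$.
All processes are taken left-continuous, so $\ve(t)$ is the error just before time $t$.
Put $\dd\tilde N_i=\dd N_i-\nu\dd t$.

Let $y_i^*=\va_i\T\vx^*$, and let $\sigma_i(t)\in\{0,1\}$ indicate that ${\rm sgn}(\va_i\T\vx(t))\ne{\rm sgn}(y_i^*)$. Define
$$
r_i=\va_i\T\ve,\qquad w_i=-2y_i^*\sigma_i,\qquad d=\|\ve\|^2,\qquad W=\|w\|_m^2,
$$
where $\|v\|_m^2:=\frac1m\sum_iv_i^2$, and write $d_0=d(0)$.
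If $\sigma_i=1$ then $|r_i|\ge y_i$. Moreover $|w_i-r_i|\le|r_i|$ and $|w_i|\le2|r_i|$.
A visit to $i$ adds $F_i\va_i/n$ to $\ve$, where
$$
F_i=\frac n{\|\va_i\|^2}(w_i-r_i)=:w_i-r_i+\Delta_i .
$$
As in \cite{ljg}, it changes $d$ by $(w_i^2-r_i^2)/\|\va_i\|^2$.

Let $\mH=\frac\nu n\mA\T\mA$ and $\mH_i=\mH-\frac\nu n\va_i\va_i\T$. For each $i$,
$$
\dd\ve=-\mH_i\ve\dd t+\frac1n\va_iF_i\dd N_i+\frac1n\sum_{j\ne i}\va_j\left(F_j\dd\tilde N_j+\nu(w_j+\Delta_j)\dd t\right).
$$
Set $R_i(t)=\frac1n\va_i\T\ee^{-t\mH_i}\va_i$, $L_{ij}(t)=\frac1n\va_i\T\ee^{-t\mH_i}\va_j$ for $j\ne i$, and $L_{ii}=0$.
Variation of constants gives the exact identity
\begin{equation}\label{exact}
r_i(t)=\int_{[0,t)}R(t-s)\,(w_i-r_i)(s)\dd N_i(s)+g_i(t)+\xi_i(t)+\chi_i(t)+\omega_i(t).
\end{equation}
With all integrals over $[0,t)$, the four inputs are
\begin{align*}
g_i(t)&=\va_i\T\ee^{-t\mH_i}\ve_0,\\
\xi_i(t)&=\textstyle\sum_j\int L_{ij}(t-s)F_j(s)\dd\tilde N_j(s),\\
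\chi_i(t)&=\textstyle\nu\sum_j\int L_{ij}(t-s)w_j(s)\dd s,\\
\omega_i(t)&=\textstyle\int\left((R_i-R)(t-s)F_i+R(t-s)\Delta_i\right)\dd N_i+\nu\sum_j\int L_{ij}(t-s)\Delta_j\dd s .
\end{align*}
They represent the initial error, the sampling noise, the other wrong signs, and a finite-size correction.

Divide \eqref{exact} by $-2y_i^*$. Put $z=-r_i/(2y_i^*)$ and $\eta=-(g_i+\xi_i+\chi_i+\omega_i)/(2y_i^*)$, and drop the index $i$. Then
\begin{equation}\label{row}
z(t)=\eta(t)+\sum_{\text{visits }s<t}R(t-s)\left(\sigma(s)-z(s)\right),\qquad
\I\{z>\tfrac12\}\le\sigma\le\I\{z\ge\tfrac12\}.
\end{equation}
To recognize the rounding process, let two sequences $u,v$ start from $0$ and follow $G$ between visits.
Let a visit at time $s$ set $u_0=\sigma(s)$ and $v_0=-\eta(s)$.
By \eqref{R} and induction over the visits, $u+v$ jumps by $(\sigma-z)\delta_0$ and $z=u_0+v_0+\eta$.
Together with \eqref{super}, this gives
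\begin{equation}\label{split}
z=u_0+v_0+\eta,\qquad 0\le u\le u^*,\qquad
|v_0(t)|\le\max_{\text{visits }s<t}\ee^{-\lambda_-(t-s)}|\eta(s)| .
\end{equation}

\begin{lem}\label{lem-row}
Let $0<\theta<\min\{\rho,2\lambda_-\}$. There are $b,C>0$ such that, for every predictable solution $(z,\sigma,\eta)$ of \eqref{row} and every stopping time $\tau$,
$$
\E\int_0^\tau\ee^{\theta t}\sigma(t)\dd t\le C\,\E\int_0^\tau\ee^{\theta t}\eta(t)^2\,\I\{|\eta(t)|>b\}\dd t .
$$
\end{lem}
\begin{proof}See Appendix \ref{app-row}.\end{proof}

The input may depend in any way on the past of the clock, so no independence between a measurement and the iterate is required.

\medskip
{\bf Step 2)}
We use the following properties of the data.

\begin{lem}\label{lem-rm}
Fix $0<\lambda<\lambda_-$ and a bounded continuous function $\phi$.
There are $C$, $\varepsilon_n\to0$ and events $\mathcal G_n$ of probability tending to one on which, for all $i,j$ and all $s,t\ge0$:
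\begin{itemize}
\item[(M1)] The spectra of $\mH$ and $\mH_i$ lie in $[\lambda_--\varepsilon_n,\lambda_++\varepsilon_n]$, and
$$|R_i(t)-R(t)|\le\varepsilon_n\ee^{-\lambda t},\qquad \Big|\tfrac1n\va_i\T\phi(\mH)\va_i-\int x\phi\dd\mu\Big|\le\varepsilon_n .$$
\item[(M2)] At most a fraction $s+\varepsilon_n$ of the $y_i$ lie in $[0,s]$.
\item[(M3)] $\frac1m\sum_{i'}(\sqrt n\,L_{i'j}(t))^8\le C\ee^{-8\lambda t}$.
\item[(M4)] Every principal submatrix of $L(t)$ of size $qm$ has operator norm at most $C\sqrt{q\ln(\ee/q)}\,\ee^{-\lambda t}$.
\end{itemize}
\end{lem}
\begin{proof}See Appendix \ref{app-rm}.\end{proof}

We apply this for finitely many pairs $(\lambda,\phi)$ and work on the intersection of the events, still called $\mathcal G_n$.
There $\|\va_i\|^2/n=R_i(0)\to1$ uniformly.
So $|\Delta_i|\le o(1)|r_i|$, and $\|r\|_m^2$, $\|F\|_m^2$ and $W$ are at most $Cd$.
By (M2) with $s=D^{1/3}$ and Markov's inequality, for fixed $b>0$,
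\begin{equation}\label{sparse}
\|v\|_m^2\le CD\quad\Longrightarrow\quad\tfrac1m\#\{i:|v_i|\ge by_i\}\le C'D^{1/3}+\varepsilon_n .
\end{equation}

Fix a horizon $t_1<\infty$ and an envelope $D(t)=D_0\ee^{-\theta_0t}$, with $d_0\le D_0\le1$ and $0\le\theta_0<2\lambda$. Define
$$
\tau=t_1\wedge\inf\{t:d(t)>D(t)\},\qquad
[f]_\theta=\E\Big[\int_0^\tau\ee^{\theta t}f(t)\dd t\ \Big|\ \mA\Big],
$$
and $\Phi_b(v)=\frac1m\sum_iv_i^2\,\I\{|v_i|>by_i\}$.
Multiply the inequality of Lemma \ref{lem-row} by $4y_i^2$ and average over $i$.
If $|\eta|>b$, the largest of the four inputs exceeds $by_i/2$. Hence, for $0<\theta<\min\{\rho,2\lambda_-\}$,
\begin{equation}\label{Wbound}
[W]_\theta\le C\left[\Phi_{b/2}(g)+\Phi_{b/2}(\xi)+\Phi_{b/2}(\chi)+\|\omega\|_m^2\right]_\theta .
\end{equation}

\begin{lem}\label{lem-input}
Let $0<\theta<2\lambda$ and $b>0$. On $\mathcal G_n$, uniformly in $\vx_0$, $D_0$ and $t_1$,
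\begin{align*}
[\|g\|_m^2]_\theta&\le Cd_0, & [\Phi_b(\xi)]_\theta&\le C[(D^{1/5}+o(1))\,d]_\theta,\\
[\|\omega\|_m^2]_\theta&\le o(1)[d]_\theta, & [\Phi_b(\chi)]_\theta&\le C[(D^{0.32}+o(1))\,W]_\theta .
\end{align*}
\end{lem}
\begin{proof}See Appendix \ref{app-input}.\end{proof}

\medskip
{\bf Step 3)}
For $0<\theta'<2\lambda_-$, let $\phi(x)=x/(2x-\theta')$ near $[\lambda_-,\lambda_+]$, extended to a bounded continuous function.
Put $Q({\bf v})={\bf v}\T\phi(\mH){\bf v}$, which is comparable to $\|{\bf v}\|^2$.
Suppose that a process $\tilde\ve$ jumps by $(w_i-\va_i\T\tilde\ve)\va_i/\|\va_i\|^2$ at the visits to $i$.
Expanding the square and using (M1), the drift of $Q=Q(\tilde\ve)$ has main part $\tilde\ve\T(-2\mH\phi(\mH)+J(\theta')\mH)\tilde\ve$.
Since $2x\phi=\theta'\phi+x$, the drift equals
\begin{equation}\label{drift}
-\theta'Q+(J(\theta')-1)\,\tilde\ve\T\mH\tilde\ve+O\big(\sqrt{QW}+W\big)+o(1)Q .
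\end{equation}

Now let $0<\theta<\theta'<\kappa$, choose $\lambda>\theta'/2$, and take the constant envelope $D=\delta$.
Since $J(\theta')\le1$, Dynkin's formula for $\ee^{\theta t}Q(\ve)$ gives
$$[d]_\theta\le C(d_0+[W]_\theta).$$
On the other hand, \eqref{Wbound} and Lemma \ref{lem-input} give
$$[W]_\theta\le Cd_0+C(\delta^{1/5}+o(1))[d]_\theta .$$
These quantities are finite, so $[d]_\theta+[W]_\theta\le Cd_0$ for small $\delta$ and large $n$.
Let $t_1\to\infty$.
A visit to $i$ increases $d$ by at most $2w_i^2/n$, so
\begin{equation}\label{key}
\E\Big[\sup_{t\le\tau}\ee^{\theta t}d(t+)+\frac1n\sum_i\int_{[0,\tau]}w_i^2\dd N_i\ \Big|\ \mA\Big]
\le d_0+\theta[d]_\theta+C[W]_\theta\le C_1d_0 .
\end{equation}
Condition on the iterates and apply Jensen's inequality to the times $T_k$.
This gives \eqref{upper} with $\nu m$ in place of $n$.
As $\theta<\kappa$ is arbitrary, (a) follows.

We also record what Markov's inequality gives in \eqref{key}.
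From any starting point with $C_1d_0\le\beta\delta$, with conditional probability at least $1-\beta$,
\begin{equation}\label{star}
\sup_{t\ge0}\ee^{\theta t}d(t+)+\frac1n\sum_i\int_0^\infty w_i^2\dd N_i\le C_1d_0/\beta .
\end{equation}

\medskip
{\bf Step 4)}
Let $\theta>\kappa$, $\beta$ and $\vx_0$ be as in (b).
Put $\theta_0=0.9\kappa$, let $C_1,\delta$ be the constants of Step 3 for the exponent $\theta_0$, and take $D_0=C_1d_0/\beta\le\delta$.
By \eqref{star}, $\PP(\tau<t_1)\le\beta+o(1)$.
From now on expectations include $\mA$ and are restricted to $\mathcal G_n$.
Constants $C$ may depend on $\beta$ but not on $d_0$ or $t_1$, and $o(1)$ refers to $n\to\infty$ with everything else fixed.

It suffices to find $c>0$, depending on $d_0$, such that for each $t\ge0$, with probability at least $1-2\beta-o(1)$,
\begin{equation}\label{goal}
d(t+1)+\frac1n\sum_i\int_{t+1}^\infty w_i^2\dd N_i\ge c\,\ee^{-\theta t}.
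\end{equation}
Indeed, let $k=\lfloor tn\rfloor$, so that $T_k<t+1$ with probability tending to one.
If $\|\ve_k\|^2<\beta\min\{c,\delta\}\ee^{-\theta t}/C_1$, then \eqref{star}, restarted at $T_k$, contradicts \eqref{goal} except with probability $\beta$.
Also ${\rm dist}(\vx_k,\vx^*)=\|\ve_k\|$ on the event \eqref{star}.
This gives \eqref{lower} with $4\beta$ in place of $\beta$.
We prove \eqref{goal} in three cases, which cover all possibilities because $\kappa\le\gamma\le2\lambda_-$.

\smallskip
\emph{Case A: $\kappa=2\lambda_-$.}
Take $t_1=t+1$ and $\lambda_-<\lambda_1<\min\{\theta/2,1.05\lambda_-\}$.
Let ${\bf P}$ be the spectral projection of $\mH$ on $[0,\lambda_1]$, and let ${\bf f}(s)=\ee^{s\mH}{\bf P}\ve_0$. Then
$$
\dd\langle{\bf f},\ve\rangle=\frac\nu n\langle\mA{\bf f},w+\Delta\rangle\dd s+\frac1n\sum_j(\va_j\T{\bf f})F_j\dd\tilde N_j .
$$
By rotation invariance, the initial value $\|{\bf P}\ve_0\|^2$ tends in probability to $\mu([0,\lambda_1])d_0>0$.
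Given $\mH$, the direction of $\mA{\bf f}(s)$ is uniform, so $\E\frac1m\sum_j(\va_j\T{\bf f}(s))^4\le Cd_0^2\ee^{4\lambda_1s}$.
Thus $\E\max_j(\va_j\T{\bf f})^2=O(\sqrt n)$, and the martingale term stopped at $\tau$ has variance $o(1)$.
The term with $\Delta$ is also $o(1)$.

By \eqref{sparse}, $w(s)$ is supported on a fraction at most $CD(s)^{1/3}+o(1)$ of the indices.
H\"older's inequality with exponents $4,4,2$ gives
$$
\E\int_0^\tau\frac1n|\langle\mA{\bf f},w\rangle|\dd s\le C\sqrt{d_0}\int_0^\infty\ee^{\lambda_1s}D(s)^{7/12}\dd s+o(1)\le Cd_0^{13/12}+o(1),
$$
since $7\theta_0/12=1.05\lambda_-$.
For small $d_0$, therefore, $\langle{\bf f}(t_1),\ve(t_1)\rangle\ge cd_0$ with probability at least $1-2\beta-o(1)$.
As $\|{\bf f}(t_1)\|^2\le d_0\ee^{2\lambda_1t_1}$, this proves \eqref{goal}.

\smallskip
In the other two cases $\kappa<2\lambda_-$, and we fix $\lambda\in(\kappa/2,\lambda_-)$.
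Given $\mH_i\succeq\lambda{\bf I}$, the variable $g_i(s)$ is Gaussian with variance at most $V=d_0\ee^{-2\lambda s}$.
For any $a>0$,
\begin{equation}\label{trunc}
v^2\,\I\{|v|>by\}\le v^2\,\I\{y\le a\}+v^4/(ab)^2 .
\end{equation}
Taking $a=V^{2/5}$ and using Cauchy--Schwarz, we get $\E\Phi_b(g(s))\le CV^{6/5}$.
Insert this and Lemma \ref{lem-input} into \eqref{Wbound}.
For small $d_0$ the term with $\chi$ is absorbed by the left side, and we obtain
\begin{equation}\label{refined}
\E[W]_{\theta_1}\le Cd_0^{6/5}+o(1)\qquad\text{for each fixed }0<\theta_1<\min\{\rho,2\lambda,\tfrac65\theta_0\}.
\end{equation}

\smallskip
\emph{Case B: $\kappa=\gamma<\min\{\rho,2\lambda_-\}$.}
Take $t_1=t+1$, take $\theta_1>\gamma$ in \eqref{refined}, and use $Q$ with $\theta'=\gamma$, so that $J(\theta')=1$.
Write $\ve(s)={\bf U}(s)\ve_0+\tilde\ve(s)$, where ${\bf U}(s)$ is the product of the projections ${\bf I}-\va_i\va_i\T/\|\va_i\|^2$ over the visits before $s$.
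Then \eqref{drift} applies to $\tilde\ve$, and $\tilde\ve(0)=0$.
Use $C\sqrt{QW}\le\ee^{-(\theta_1-\gamma)s}Q+C^2\ee^{(\theta_1-\gamma)s}W$ and Gronwall's inequality to get
$$
\E\left[\ee^{\gamma\tau}Q(\tilde\ve(\tau+))\right]\le C\,\E[W]_{\theta_1}\le Cd_0^{6/5}+o(1).
$$
With $w=0$, \eqref{drift} gives $\E[Q({\bf U}\ve_0)\mid\mA]=(1+o(1))\ee^{-\gamma t_1}Q(\ve_0)$, where ${\bf U}={\bf U}(t_1)$.

The variable $Q({\bf U}\ve_0)$ concentrates around this value.
The matrix ${\bf B}={\bf U}\T\phi(\mH){\bf U}$ is bounded and its law is invariant under rotations, so $Q({\bf U}\ve_0)-d_0\,{\rm tr}\,{\bf B}/n\to0$ in probability.
Adding one visit changes ${\bf U}$ by a matrix of rank and norm at most one, and hence changes ${\rm tr}\,{\bf B}$ by $O(1)$.
The variance of a Poisson functional is at most the expected integral of the squared change caused by adding a point \cite{lp}.
Thus ${\rm Var}({\rm tr}\,{\bf B}/n\mid\mA)=O(1/n)$.

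For small $d_0$, the triangle and Markov inequalities now give $d(t_1)\ge cd_0\ee^{-\gamma t_1}$ with probability at least $1-2\beta-o(1)$.

\smallskip
\emph{Case C: $\kappa=\rho<2\lambda_-$.}
Choose $\rho<\theta_2<\min\{\theta,2\lambda,1.3\theta_0\}$.
Lemma \ref{lem-rho}(ii) provides $h=\frac12+2b$, a length $T$, and an event $\mathcal A$ for a clock on $(0,T]$ with probability $p_0\ge\ee^{-\theta_2T}$.
On $\mathcal A$, the $h$-process takes $\frac34\delta_0$ to a state at least $\frac34\delta_0$, and in particular makes an up-visit.
Let $t_1=\ell T$, where $\ell$ is the least integer with $(\ell-1)T\ge t+1$.

For a large constant $M$ put $y_0=M\sqrt{d_0}\le1$, and consider the set of initially wrong measurements
$$
\mathcal S=\{i:\ y_0\le y_i^*\le2y_0,\ \ 4y_0\le-r_i(0)\le5y_0\}.
$$
By the angle condition, $\pi_0:=\PP(i\in\mathcal S)\ge c_M\sqrt{d_0}$, where $c_M>0$ depends only on $M$.
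Let $g_i'(s)=g_i(s)-R(s)r_i(0)$, and define $\eta_i'$ like $\eta$ but with $g_i'$ in place of $g_i$.

\begin{lem}\label{lem-seed}
After removing an event of vanishing probability from $\mathcal G_n$, we have for $s\le t_1$
$$
\E\frac1m\sum_{i\in\mathcal S}g_i'(s)^2\le C\pi_0d_0\ee^{-2\lambda s}+o(1),\qquad
\E\frac1m\sum_{i\in\mathcal S}\xi_i(s)^4\,\I\{s\le\tau\}\le C\pi_0D(s)^2,
$$
where $C$ does not depend on $M$, $d_0$ or $t_1$.
\end{lem}
\begin{proof}See Appendix \ref{app-seed}.\end{proof}

Call $i\in\mathcal S$ \emph{persistent} if its clock satisfies $\mathcal A$ in each of the $\ell$ blocks of length $T$.
By the law of large numbers there are $(1+o(1))p_0^\ell\pi_0m$ such indices, with probability tending to one.
Call $i$ \emph{disturbed} if $|\eta_i'|>b$ at one of its visits up to time $\tau$.

For $i\in\mathcal S$, the construction leading to \eqref{split} applies with the input $\eta_i'$ and the initial state $u(0)=z(0)\delta_0\ge\delta_0$.
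If $\tau=t_1$ and $i$ is not disturbed, then $|v_0+\eta_i'|\le2b$ at all visits, so $\sigma\ge\I\{u_0>h\}$ there.
If $i$ is also persistent, monotonicity shows that it is used with the wrong sign in every block, including the last.

A disturbance in block $j\in\{0,\ldots,\ell-1\}$ is independent of the clock in the later blocks, and $p_0^{-j}\le\ee^{\theta_2jT}$.
So the expected number of indices that are both persistent and disturbed is at most
\begin{equation}\label{disturbed}
p_0^{\ell-1}\,\nu\,\E\left[\#\{i\in\mathcal S:|\eta_i'|>b\}\right]_{\theta_2}.
\end{equation}
If $|\eta_i'|>b$, one of $|g_i'|,|\xi_i|,|\chi_i|,|\omega_i|$ exceeds $by_i/2\ge by_0/2$.
We bound their contributions to the expectation in \eqref{disturbed}.
By Lemma \ref{lem-seed}, and since $\theta_2<\min\{2\lambda,2\theta_0\}$, the first two contribute at most $C\pi_0m/M^2+o(m)$.
The last contributes $o(m)$.
By Lemma \ref{lem-input} and \eqref{refined}, the third contributes at most
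$$
\frac{Cm}{y_0^2}\,\E[D^{0.32}W]_{\theta_2}+o(m)\le\frac{Cm}{d_0}\,d_0^{0.32}\,\E[W]_{\theta_0}+o(m)\le Cm\,d_0^{0.52}+o(m).
$$
Hence \eqref{disturbed} is at most $Cp_0^\ell\pi_0m\left(M^{-2}+d_0^{0.02}/c_M+o(1)\right)$.

Choose $M$ large and then $d_0$ small, both independently of $t$.
With probability at least $1-2\beta-o(1)$, at least $p_0^\ell\pi_0m/2$ measurements are then used with a wrong sign after time $t+1$.
Each such step has $w_i^2\ge4y_0^2$.
This proves \eqref{goal} and the theorem.
\end{proof}

\section{Conclusion}

With $m=\alpha n$ reused Gaussian measurements, randomized Kaczmarz phase retrieval converges locally for every $\alpha>1$, with exact exponent $\min\{\gamma,\rho\}$.
For $\alpha\ge2$ the slowdown caused by reuse is the same as for a linear system.
Near $\alpha=1$ it is governed by wrong signs that confirm themselves.
We have no closed form for $\rho$, and we have not located the crossing of the two exponents in $(1,2)$ or shown that it is unique.

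\section{Appendix}

\subsection{Proof of Lemma \ref{lem-rho}}\label{app-rho}

Write $p(t)=\PP(\zeta>t)$.

\emph{Existence of $\rho$.}
If $\zeta>s+t_*+t$, then by \eqref{death} there is an up-visit in $(s,s+t_*]$.
Also, the larger process restarted from $u^*$ at time $s+t_*$ has an up-visit more than $t$ later.
These events are independent, so $p(s+t_*+t)\le p(s)p(t)$.
Fekete's lemma, applied to $-\ln p(\cdot-t_*)$, gives the limit.

Since $\dot u_0\ge-1$, a process with $u_0\ge\frac34$ makes only up-visits as long as each successive interval of length $\frac1{10}$ contains a visit.
Hence $\rho<\infty$.

By \eqref{death}, the $k$th visit can be an up-visit only if the first $k$ waiting times are less than $t_*$.
For $\theta>0$, Markov's inequality gives $p(t)\le\ee^{-\theta t}\sum_k\Lambda(\theta)^k$ with $\Lambda$ as below. Therefore
\begin{equation}\label{gap}
\rho\ge\theta\qquad\text{whenever}\qquad\Lambda(\theta):=\nu\int_0^{t_*}\ee^{(\theta-\nu)s}\dd s<1 .
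\end{equation}
Direct integration shows that this condition holds for $\theta=\nu\ee^{-\nu t_*}$, so
\begin{equation}\label{rholow}
\rho\ge\nu\ee^{-\nu t_*}>0 .
\end{equation}

\emph{Near ties.}
We claim that there are $a,C>0$ such that the $\frac12$-process from any $0\le u\le u^*$ satisfies
\begin{equation}\label{tie}
\PP\left(|u_0-\tfrac12|\le\varepsilon\text{ at some visit in }(0,1]\right)\le C\varepsilon^a .
\end{equation}
Let $f(s)=(\ee^{sG}u)_0-\frac12$. Then $|f^{(k)}|\le4^k$ on $[0,\infty)$.
Fix $s_1\ge1$ with $\psi(s_1)\le\frac14$, so that $|f(s_1)|\ge\frac14$, and fix $k\ge2$ with $(4s_1)^k/k!\le\frac18$.
If $\{s\in[0,1]:|f(s)|\le\varepsilon\}$ has measure $l>0$, it contains $k$ points at mutual distances at least $l/k$.
Lagrange interpolation at these points gives $\frac14\le k\varepsilon(ks_1/l)^{k-1}+\frac18$, so $l\le C\varepsilon^{1/(k-1)}$.
This applies after each visit.
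The expected time in $(0,1]$ spent within $\varepsilon$ of $\frac12$ is thus at most $C(1+\nu)\varepsilon^{1/(k-1)}$.
The expected number of visits during that time is $\nu$ times as large, which proves \eqref{tie}.

In particular, on a bounded interval the $h$-process coincides with the $\frac12$-process with probability tending to one as $h\to\frac12$.

\emph{Part (i).}
Choose $T>t_*+1$ with $p(T-t_*-1)<\ee^{-\theta T}$.
For $h<\frac12$ close to $\frac12$ we have $t_h\le t_*+1$, and the $h$-process from $u^*$ has an up-visit in $(T-t_*-1,T]$ with probability at most $\ee^{-\theta T}$.
If $u_0(t)>h$ with $t>kT$, then by \eqref{death} each interval $(jT-t_*-1,jT]$, $1\le j\le k$, contains an up-visit.
The same is then true for the process restarted from $u^*$ at $(j-1)T$.
These $k$ events are independent, so the probability is at most $\ee^{-\theta kT}$.

\emph{Part (ii).}
Fix $0<\beta<\theta-\rho$ with $2\beta<a\lambda_-$.
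Since $\ee^{(\rho+\beta)j}p(j)\to\infty$, there are infinitely many integers $K$ at which this sequence exceeds $1$ and all its earlier values.
For the $\frac12$-process from $u^*$, call a visit at time $s$ \emph{close} if $|u_0(s)-\frac12|\le\varepsilon\ee^{-\lambda_-s}$.

Suppose that $\zeta>K$ and that there is a close visit in $(j,j+1]$, where $j<K$.
Then there is an up-visit in $(j-t_*,j]$ if $j>t_*$, and the process restarted from $u^*$ at $j+1$ has an up-visit after $K$.
By \eqref{tie} and the Markov property, the probability that $\zeta>K$ and some visit in $(0,K]$ is close is at most
$$
\sum_{j<K}C\ee^{-(\rho-\beta)j}\,\varepsilon^a\ee^{-a\lambda_-j}\,p(K-j-1)
\le C\varepsilon^ap(K)\sum_{j\ge0}\ee^{(2\beta-a\lambda_-)j}.
$$
Fix $\varepsilon$, independently of $K$, so that this is at most $p(K)/2$.
In the absence of close visits, \eqref{super} shows that any initial state between $u^*-\varepsilon\bar u$ and $u^*$ leads to the same roundings as $u^*$.
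From such a state there is therefore an up-visit in $(K-t_*,K]$ with probability at least $\frac12\ee^{-(\rho+\beta)K}$.

Such a state can be reached from $\frac34\delta_0$.
Let $s_0\le\frac1{10}$, and suppose that each successive interval of length $s_0$ up to a multiple $T_0$ of $s_0$ contains a visit.
Then $u_0\ge1-2s_0$ on $(s_0,T_0]$.
The comparison principle on the coordinates $l\ge1$ gives
$$u^*-u(T_0)\le2s_0u^*+\ee^{-\lambda_-(T_0-s_0)}\bar u\le\varepsilon\bar u$$
for suitable $s_0$ and $T_0$.

Finally, after the first up-visit in $(T_0+K-t_*,T_0+K]$, frequent visits keep $u_0\ge\frac34$ until $T=T_0+K$ with probability bounded below.
Altogether $\PP(u_0(T)\ge\frac34)\ge c\,\ee^{-(\rho+\beta)K}>\ee^{-\theta T}$ for large $K$.
The strict inequality survives a small increase of the threshold. \qed

\subsection{Proof of Lemma \ref{lem-row}}\label{app-row}

Apply Lemma \ref{lem-rho}(i) with an exponent in $(\theta,\rho)$, and write the resulting threshold as $h=\frac12-3b$.
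Call a visit $s$ \emph{large} if $|\eta(s)|>b$, and in that case put $\hat s=s+\lambda_-^{-1}\ln(|\eta(s)|/b)$.

Suppose that $\sigma(t)=1$ and $|\eta(t)|\le b$.
Some visit before $t$ is large, since otherwise \eqref{split} gives $u\equiv0$ and $z(t)\le2b<\frac12$.
Among these visits take the one with the largest $\hat s$.
If $\hat s<t$, then $|v_0|\le b$ on $(\hat s,t]$ and no visit in $(\hat s,t)$ is large.
On that interval $u$ is dominated by the $h$-process $u^{(s)}$ started from $u^*$ at time $\hat s$, and so $u_0^{(s)}(t)>h$.
Consequently
$$
\sigma(t)\le\I\{|\eta(t)|>b\}+\sum_{\text{large }s<t}\left(\I\{t\le\hat s\}+\I\{t>\hat s,\ u_0^{(s)}(t)>h\}\right).
$$
The time $\hat s$ is known at time $s$, so the clock after $\hat s$ is a fresh Poisson process.
Given the past at $s$, the integral of the summand against $\ee^{\theta t}\dd t$ therefore has expectation at most $C\ee^{\theta\hat s}$.
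Since $\theta<2\lambda_-$, we have $\ee^{\theta\hat s}\le\ee^{\theta s}\eta(s)^2/b^2$.
Sum over the large visits up to $\tau$ and replace $\dd N$ by its compensator $\nu\dd s$. \qed

\subsection{Proof of Lemma \ref{lem-rm}}\label{app-rm}

The singular values of a standard Gaussian $m\times n$ matrix lie within $\sqrt n+s$ of $\sqrt m$, except with probability $2\ee^{-s^2/2}$ \cite{ds}.
A union bound gives the claim on the spectra.
Since $\va_i$ is independent of $\mH_i$, the Hanson--Wright inequality and the Marchenko--Pastur theorem give $R_i\to R$ uniformly in $i$ and on bounded intervals.
Fix $\lambda<\lambda'<\lambda''<\lambda_-$.
Both functions are at most $2\ee^{-\lambda''t}$, which gives the bound on $R_i-R$ for all $t$.
Property (M2) follows from the Glivenko--Cantelli theorem.

For the rest we use concentration of measure \cite{meckes}: a $1$-Lipschitz function on the unit sphere of $\mathbb R^m$, or on $SO(m)$, deviates from its mean by more than $s$ with probability at most $C\ee^{-cms^2}$.

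The law of ${\bf B}=\frac1n\mA\phi(\mH)\mA\T$ is invariant under orthogonal conjugation.
Apply concentration to ${\bf v}\T{\bf B}{\bf v}$, with ${\bf v}$ ranging over $\frac14$-nets of the unit spheres of all coordinate subspaces of dimension $k=qm$.
There are at most $(9\ee/q)^k$ such vectors.
With probability $1-O(m^{-10})$, simultaneously for all index sets $\mathcal I$,
$$
\left\|{\bf B}_{\mathcal I\mathcal I}-\tfrac1m({\rm tr}\,{\bf B}){\bf I}\right\|\le C\sqrt{q\ln(\ee/q)}\,\|{\bf B}\|,\qquad q=|\mathcal I|/m .
$$
The case $|\mathcal I|=1$, together with $\frac1m{\rm tr}\,{\bf B}\to\int x\phi\dd\mu$, completes (M1).
It also shows that the off-diagonal part of ${\bf B}_{\mathcal I\mathcal I}$ obeys the same bound with a larger $C$.

The vector $(B_{ij})_{i\ne j}$ has a uniform direction.
The $\ell^8$ norm of a uniform unit vector is at most $Cm^{-3/8}$, except with probability $C\exp(-cm^{1/4})$.
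Hence $\frac1m\sum_{i\ne j}(\sqrt nB_{ij})^8\le C\|{\bf B}\|^8$ for all $j$.

Apply these facts to ${\bf K}(t)=\frac1n\mA\ee^{-t\mH}\mA\T$ on a grid of mesh $n^{-3}$ in $[0,\ln^2n]$.
We have $\|{\bf K}(t)\|+\|{\bf K}'(t)\|\le C\ee^{-\lambda''t}$.
So the interpolation error, and the whole of ${\bf K}(t)$ for $t>\ln^2n$, have norm at most $Cn^{-3}\ee^{-\lambda't}$.
Thus the off-diagonal part of ${\bf K}(t)$ satisfies (M3) and (M4) for all $t$, with $\lambda'$ in place of $\lambda$.
Finally, Duhamel's formula gives, for $i\ne j$,
\begin{equation}\label{duhamel}
L_{ij}(t)=K_{ij}(t)+\nu\int_0^tR_i(t-s)K_{ij}(s)\dd s .
\end{equation}
Since $0\le R_i(t)\le2\ee^{-\lambda't}$, both bounds pass to $L$. \qed

\subsection{Proof of Lemma \ref{lem-input}}\label{app-input}

We use repeatedly that, for $\theta<2\lambda$, convolution with $\ee^{-\lambda t}$ is bounded on $L^2(\ee^{\theta t}\dd t)$ and convolution with $\ee^{-2\lambda t}$ is bounded on $L^1(\ee^{\theta t}\dd t)$.
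Integrands are set to zero after $\tau$, which does not change the inputs up to $\tau$.

\emph{The inputs $g$ and $\omega$.}
Formula \eqref{duhamel} also expresses $g_i$ through $(\mA\ee^{-t\mH}\ve_0)_i$, whence $\|g(t)\|_m^2\le C\ee^{-2\lambda t}d_0$.
The first part of $\omega_i(t)$ is at most $o(1)\int\ee^{-\lambda(t-s)}|r_i|\dd N_i$ in absolute value.
Write $\dd N_i=\dd\tilde N_i+\nu\dd s$ and use the It\^o isometry.
For the second part use $\|L(t)\|\le C\ee^{-\lambda t}$, which is (M4) with $q=1$.

\emph{The input $\chi$.}
For $t\le\tau$ we have $\|\chi(t)\|_m^2\le CD(t)$, because $\theta_0<2\lambda$.
Let $s\le t$.
By \eqref{sparse}, the union of $\{i:|\chi_i(t)|>by_i\}$ and the support of $w(s)$ has relative size $q\le CD(s)^{1/3}+o(1)$.
Since $q\ln(\ee/q)\le Cq^{0.96}$, (M4) gives
$$
\Phi_b(\chi(t))^{1/2}\le C\int_0^t\ee^{-\lambda(t-s)}\left(D(s)^{0.32}+o(1)\right)^{1/2}W(s)^{1/2}\dd s,
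$$
and the claim follows.

\emph{The input $\xi$.}
Kunita's inequality \cite{applebaum} states that, for predictable $f_j$,
$$
\E\Big(\sum_j\int f_j\dd\tilde N_j\Big)^4\le C\,\E\Big(\sum_j\int f_j^2\dd s\Big)^2+C\,\E\sum_j\int f_j^4\dd s .
$$
Put $Y(t)=\int_0^{t\wedge\tau}\ee^{-2\lambda(t-s)}d(s)\dd s$, so that $Y(t)\le CD(t)$.
Suppose that a set $\mathcal I$, determined by $\mA$, satisfies
\begin{equation}\label{col}
\frac1m\sum_{i\in\mathcal I}(\sqrt n\,L_{ij}(s))^4\le\pi_1\ee^{-4\lambda s}\qquad\text{for all $j$ and all $s\le t$}.
\end{equation}
Take $f_j=L_{ij}(t-s)F_j(s)$ and sum over $i\in\mathcal I$.
For the first term use Minkowski's inequality and $\sum_jF_j^2\le Cnd$.
For the second use $\sum_jF_j^4\le Cn^2d^2$ and $\ee^{-2\lambda(t-s)}D(s)\le D(t)$.
This yields
\begin{equation}\label{fourth}
\frac1m\sum_{i\in\mathcal I}\E[\xi_i(t)^4\mid\mA]\le C\pi_1D(t)\,\E[Y(t)\mid\mA].
\end{equation}
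By (M3), this applies to the full index set with $\pi_1=C$.
Next, the It\^o isometry, Cauchy--Schwarz, (M2) and (M3) give
$$
\frac1m\sum_{i:\,y_i\le a}\E[\xi_i(t)^2\mid\mA]\le C(a+\varepsilon_n)^{1/2}\,\E[Y(t)\mid\mA].
$$
By \eqref{trunc} with $a=D(t)^{2/5}$, we get $\E[\Phi_b(\xi(t))\mid\mA]\le C(D(t)^{1/5}+o(1))\E[Y(t)\mid\mA]$.
Integrate against $\ee^{\theta t}\dd t$ and use that $D$ is nonincreasing. \qed

\subsection{Proof of Lemma \ref{lem-seed}}\label{app-seed}

Let ${\bf P}$ project onto the span of $\vx^*$ and $\ve_0$. Then
$$
g_i'(s)=\va_i\T({\bf I}-{\bf P})\ee^{-s\mH_i}\ve_0+\va_i\T\left({\bf P}\ee^{-s\mH_i}\ve_0-R(s)\ve_0\right).
$$
The event $i\in\mathcal S$ depends only on ${\bf P}\va_i$.
Given $\mH_i\succeq\lambda{\bf I}$, the first term is independent of that event and has variance at most $d_0\ee^{-2\lambda s}$.
In the second term, the vector in parentheses is independent of $\va_i$.
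It tends to zero in mean square, uniformly for $s\le t_1$, by rotation invariance and the Marchenko--Pastur theorem.
This proves the first bound.

By \eqref{fourth}, it remains to verify \eqref{col} for $\mathcal I=\mathcal S$ with $\pi_1=C\pi_0$.
Replacing $\mA$ by $\mA{\bf O}$, with ${\bf O}$ uniform on $SO(n)$, preserves its law and leaves $L$ unchanged.
So we may fix $\mA\in\mathcal G_n$ and rotate the pair $(\vx^*,\ve_0)$ at random.
Let $\varphi$ be a bounded Lipschitz majorant of the indicator of the rectangle defining $\mathcal S$, with Gaussian mean at most $1.5\pi_0$. Consider
$$
{\bf O}\mapsto\frac1m\sum_i\varphi(\va_i\T{\bf O}\vx^*,\va_i\T{\bf O}\ve_0)\,(\sqrt n\,L_{ij}(s))^4 .
$$
Since $\|\va_i\|^2/n\to1$ uniformly, each factor $\varphi$ has mean at most $2\pi_0$ for large $n$.
By (M3), this function has mean at most $C\pi_0\ee^{-4\lambda s}$.
By Cauchy--Schwarz, (M3) and $\|\mA\|\le C\sqrt m$, its Lipschitz constant is bounded in $n$.
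It therefore exceeds its mean by $\pi_0\ee^{-4\lambda t_1}$ with probability exponentially small in $n$.
A union bound over $j$ and a grid of mesh $n^{-3}$ in $[0,t_1]$ finishes the proof. \qed

\subsection{Proof of \eqref{gamma} and Theorem \ref{thm2}}\label{app-thm2}

\emph{Formula \eqref{gamma}.}
With $z=\theta/2$ we have $2J(\theta)=1+z+z^2S(z)$, and $J$ is increasing.
By \eqref{MP}, $S(\lambda_-)=1/(\sqrt\nu(1-\sqrt\nu))$, so $2J(2\lambda_-)=1+(1-\sqrt\nu)^2/\sqrt\nu$.
This is at most $2$ exactly when $\alpha\le(7+3\sqrt5)/2$.
For larger $\alpha$, substituting $S=(1-z)/z^2$ into \eqref{MP} gives $2z^2-(1+\nu)z+\nu=0$.
The two roots are distinct in this range and $\gamma\to1$ as $\nu\to0$, so by continuity $\gamma/2$ is the larger root.

\emph{The range $\alpha\ge2$.}
From \eqref{super} and $\ee^{-xt}\le1/(\ee xt)$,
$$
\psi(t)=(1-\nu)\int\frac{\ee^{-xt}}x\dd\mu(x)\le\frac1{\ee t(1-\nu)^2}.
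$$
Hence $t_*\le\bar t:=2/(\ee(1-\nu)^2)$. Put
$$
a=\nu\bar t=\frac{2\nu}{\ee(1-\nu)^2},\qquad b=2\lambda_-\bar t=\frac4{\ee(1+\sqrt\nu)^2}.
$$
The sum $a+b$ is convex in $\sqrt\nu$.
It equals $4/\ee$ at $\nu=0$ and is less than $1.98$ at $\nu=\frac12$, so $a+b<2$ for all $\nu\le\frac12$.
With $x=b-a$ this reads $a<1-x/2$, and $1-x/2\le x/(\ee^x-1)$ for all real $x$.
Thus $\Lambda(2\lambda_-)\le a(\ee^x-1)/x<1$, and \eqref{gap} gives $\rho\ge2\lambda_-\ge\gamma$.

\emph{The limit $\alpha\downarrow1$.}
Let $\varepsilon=1-\nu$, so that $\varepsilon\sim\alpha-1$ and $\lambda_-\sim\varepsilon^2/4$.
Rescale $x$ by $\varepsilon^2$ in the integral for $\psi$.
Dominated convergence gives $\psi(s/\varepsilon^2)\to\Psi(s)$, and hence $\varepsilon^2t_*\to s_*$.
(The two expressions for $\Psi$ agree, since both vanish at infinity and have second derivative $\ee^{-s/4}/(2\sqrt\pi s^{3/2})$.)
By \eqref{rholow}, $\limsup\varepsilon^2\ln(1/\rho)\le s_*$.

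For the reverse inequality fix $0<s<s_*$, then $s'>s$ with $\Psi(s)-\Psi(s')>\frac12$, and then a large constant $B$.
Extend the clock to negative times and divide time into cells $(jB,(j+1)B]$.
Put
$$k=\lfloor s/(B\varepsilon^2)\rfloor,\qquad K=\lfloor s'/(B\varepsilon^2)\rfloor,\qquad Z=2+1/(B\varepsilon).$$
Let $\tilde u$ start from $0$ at time $-KB$, follow $G$, and jump by $\delta_0/Z$ at the first visit of each cell.
Since $R$ decreases and $\int_0^\infty R=1/\varepsilon$, we always have $\tilde u_0\le(2+\sum_{l\ge1}R(lB))/Z\le1$.
Hence $\tilde u\le u^*$.
The $\frac12$-process started from $u^*$ at time $0$ therefore dominates $\tilde u$ as long as all its visits are up-visits.

Let $E_j$ be the event that at most $k$ of the $K$ cells preceding cell $j$ are empty.
On $E_j$, throughout cell $j$,
$$
\tilde u_0\ge\frac1Z\sum_{l=k+1}^KR((l+1)B)\ge\frac{\psi((k+2)B)-\psi((K+2)B)}{1+2B\varepsilon}>\frac12
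$$
for small $\varepsilon$.
So on $E_0\cap\dots\cap E_j$ all visits in $(0,(j+1)B]$ are up-visits, and $\zeta>(j-K)B$ if $j\ge K$.

A union bound gives $\PP(E_j^c)\le2^K\ee^{-\nu kB}$.
The $E_j$ are increasing events in independent cell indicators, so they are positively correlated by Harris's inequality \cite{harris}. Therefore
$$
\rho\le-B^{-1}\ln\left(1-2^K\ee^{-\nu kB}\right),\qquad\text{and so}\qquad
\liminf_{\varepsilon\to0}\varepsilon^2\ln\frac1\rho\ge s-\frac{s'\ln2}B .
$$
Let $B\to\infty$ and then $s\uparrow s_*$.
Since $\gamma\sim\varepsilon^2/2$, it follows that $\kappa=\rho<\gamma$ near $\alpha=1$. \qed

\end{document}
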